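\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\bL}{\boldsymbol{\mathcal L}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\tA}{\widetilde{\boldsymbol{A}}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\htheta}{\widehat{\boldsymbol\theta}}
\newcommand{\R}{\mathcal R}
\newcommand{\T}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Asm}{Assumption}
\allowdisplaybreaks

\title{A Short Proof of the Steady-State Bound for\\ Online Graph Learning from Social Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
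The beliefs that agents exchange during social learning carry information about the graph that connects them. The Online Graph Learning algorithm of Shumovskaia, Ntemos, Vlaski and Sayed estimates this graph, and their main theorem bounds its mean-square deviation. We prove the theorem, with its original constants, from one elementary lemma and one scalar inequality. Along each eigenvector of the second-moment matrix of the log-beliefs, the contraction and the noise are proportional to the same eigenvalue, so every direction is driven below one common level. The argument covers the estimation of the true hypothesis as well. A short addition shows that the separation principle assumed in the theorem can be dropped.
\end{abstract}

\section{Introduction}
Social learning describes how networked agents form opinions from private data and from the opinions of their neighbors \cite{jadbabaie,lalitha,asl}. The weights that agents give to one another shape the outcome, but an outside observer rarely knows them. For the adaptive protocol of \cite{asl}, the Online Graph Learning (OGL) algorithm \cite{ogl} estimates these weights from the public beliefs. Theorem~1 of \cite{ogl} states that its mean-square deviation (MSD) approaches, exponentially fast, an explicit level proportional to the step-size.

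The proof is omitted in \cite{ogl}, and the only one known to us is in the extended version \cite{journal}. That work first takes the true hypothesis to be known. It derives the limit law of the log-beliefs, establishes strong convexity and smoothness of a sequence of time-varying risks, and studies the Frobenius norm of the error under a separation principle. A second stage handles the estimated hypothesis through consistency results that build on \cite{asl}.

In this work, we follow the error along the eigenvectors of one fixed matrix and keep only the worst direction. This gives a scalar recursion with a constant contraction factor, in which hypothesis errors are one additive term. No analysis of the risks, consistency theorem or second stage is needed. The only outside results used are the Perron--Frobenius theorem and Hoeffding's inequality.

The tools have precedents. Eigenvector coordinates are classical for the LMS filter \cite{widrow,feuer}. Exponentially small error probabilities for adaptive social learning were obtained by large deviations in \cite{asl}, and a concentration inequality is applied to log-belief ratios in \cite{hu}. To drop the separation principle, we compare a slowly moving iterate with its past values, as in \cite{srikant}. Summing over all lags avoids the logarithmic factor of that work, which can also be removed through Poisson's equation \cite{agrawal}.

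Section~\ref{sec:model} recalls the model, and Section~\ref{sec:inverse} contains the proofs. Section~\ref{sec:examples} explains two conditions that are implicit in \cite{ogl} and are made explicit here.

\section{Social Learning Model}
\label{sec:model}
A set $\mathcal N$ of $n\ge2$ agents seeks the true hypothesis $\theta^\star$ in a finite set $\Theta$ with $|\Theta|\ge2$. At time $i\ge1$, agent $k$ receives a private signal $\bm\zeta_{k,i}$ drawn from the likelihood $L_k(\cdot|\theta^\star)$. All signals are independent. For a parameter $\delta\in(0,1)$, the agents form the probability vectors
\begin{align}
\bm\psi_{k,i}(\theta)&\propto L_k^{\delta}(\bm\zeta_{k,i}|\theta)\,\bm\mu_{k,i-1}^{1-\delta}(\theta),\label{eq:adapt}\\
\bm\mu_{k,i}(\theta)&\propto\prod_{\ell\in\mathcal N}\bm\psi_{\ell,i}^{a_{\ell k}}(\theta).\label{eq:combine}
\end{align}
The combination matrix $A_\star=[a_{\ell k}]$ is nonnegative, and its columns sum to one. The following conditions are those of \cite{ogl}.

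\begin{Asm}[\bf Positive initial beliefs]\label{as:init}
The given initial beliefs $\bm\mu_{k,0}$ have no zero entry.
\end{Asm}
\begin{Asm}[\bf Strongly-connected network]\label{as:net}
The graph of positive weights is strongly connected and has a self-loop.
\end{Asm}
Thus $A_\star$ is primitive. By the Perron--Frobenius theorem \cite[Ch.~8]{horn}, its powers converge to a matrix with positive entries, and $n-1$ of its eigenvalues have modulus below one.
\begin{Asm}[\bf Identifiability]\label{as:id}
For every $\theta\ne\theta^\star$, the distributions $L_k(\cdot|\theta)$ and $L_k(\cdot|\theta^\star)$ differ for some $k$. Equivalently, their KL-divergence is positive.
\end{Asm}
\begin{Asm}[\bf Bounded likelihoods]\label{as:bd}
For some finite $b$, we have $|\log (L_k(\zeta|\theta)/L_k(\zeta|\theta'))|\le b$ for all $k,\zeta,\theta,\theta'$.
\end{Asm}

\section{Inverse Modeling Problem}
\label{sec:inverse}
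\subsection{Problem Statement}
The observer sees the beliefs $\bm\psi_{k,i}$ and wants to recover $A_\star$. Fix a reference hypothesis $\theta_0$, and for $\theta_j\ne\theta_0$ put
\begin{equation*}
[\bLam_i]_{k,j}=\log\frac{\bm\psi_{k,i}(\theta_0)}{\bm\psi_{k,i}(\theta_j)},\quad
[\bL_i]_{k,j}=\log\frac{L_k(\bm\zeta_{k,i}|\theta_0)}{L_k(\bm\zeta_{k,i}|\theta_j)}.
\end{equation*}
The normalizations in \eqref{eq:adapt}--\eqref{eq:combine} cancel in these ratios, so
\begin{equation}
\bLam_{i+1}=B\bLam_i+\delta\bL_{i+1},\qquad B\triangleq(1-\delta)A_\star^\T.\label{eq:lin}
\end{equation}
Each agent votes for a maximizer of $\bm\psi_{k,i}$, and $\htheta_i$ is a hypothesis with the most votes. Let $\bar{\mathcal L}(\theta)$ be the mean of $\bL_i$ when the signals are generated under $\theta$, and let $\bar{\mathcal L}=\bar{\mathcal L}(\theta^\star)$. With $\bX_i\triangleq(1-\delta)\bLam_i$, a step-size $\mu>0$ and any fixed $\bA_1$, the OGL update is
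\begin{equation}
\bA_{i+1}=\bA_i+\mu\bX_i\big(\bLam_{i+1}-\bA_i^\T\bX_i-\delta\bar{\mathcal L}(\htheta_{i+1})\big)^\T.\label{eq:ogl}
\end{equation}
An observer who knows $\theta^\star$ uses it in place of $\htheta_{i+1}$. The error is $\tA_i=A_\star-\bA_i$, and the MSD is $\E\|\tA_i\|^2$.

Throughout, $\|\cdot\|$ is the Frobenius norm, $\E_t$ denotes expectation given the signals up to time $t$, and $\delta\le1/2$. The letters $c,C$ denote positive constants that may change between occurrences. They depend on the model and the initial values, but never on $i$, $\delta$ or $\mu$.

\subsection{Likelihood and Belief Ratios}
Define
\begin{align*}
\R_{\bL}&=\E(\bL_i-\bar{\mathcal L})(\bL_i-\bar{\mathcal L})^\T,&
\bH_i&=\bX_i\bX_i^\T,\\
\R_{\bLam}&=\lim_{i\to\infty}\E\bLam_i\bLam_i^\T,&
R&=(1-\delta)^2\R_{\bLam}.
\end{align*}
The constants of \cite{ogl} are
\begin{equation*}
\nu=\lambda_{\min}(R),\quad\kappa=\lambda_{\max}(R),\quad
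\gamma=\delta^2\kappa n\lambda_{\max}(\R_{\bL}).
\end{equation*}

\begin{Lem}[\bf Belief ratios]\label{lem}
Under Assumptions \ref{as:init}--\ref{as:bd}:
\begin{itemize}
\item[(a)] $\|\bLam_i\|\le C$, the limit $\R_{\bLam}$ exists, and $\|\E_t\bH_i-R\|\le C(1-\delta)^{i-t}$ for $1\le t\le i$;
\item[(b)] $\mathbb P(\htheta_i\ne\theta^\star)\le Ce^{-c/\delta}$ for all $i\ge i_0(\delta)$;
\item[(c)] $\gamma\ge c\delta^2$ and $\nu\le C\delta^2$.
\end{itemize}
\end{Lem}
\begin{proof}
(a) Iterating \eqref{eq:lin} gives
\begin{equation}
\bLam_i=B^{i-t}\bLam_t+\delta\sum_{r=0}^{i-t-1}B^r\bL_{i-r}.\label{eq:unroll}
\end{equation}
Since $\|B^r\|\le C(1-\delta)^r$, the case $t=1$ bounds $\bLam_i$. The last term is independent of the signals up to time $t$. It has the law of the series $\delta\sum_{r\ge0}B^r\bL_{r+1}$ cut after $i-t$ terms. The omitted tail and $B^{i-t}\bLam_t$ both have norm at most $C(1-\delta)^{i-t}$. This proves (a), with $\R_{\bLam}$ the second moment of the series.

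(b) Fix $k$ and $\theta\ne\theta^\star$, and let $\bm x=\log(\bm\psi_{k,i}(\theta^\star)/\bm\psi_{k,i}(\theta))$. By \eqref{eq:unroll} with $t=1$, $\bm x$ is within $C(1-\delta)^i$ of the sum, over $0\le r\le i-2$, of the independent variables
\begin{equation*}
\bm\xi_r=\delta(1-\delta)^r\sum_\ell[A_\star^r]_{\ell k}\log\frac{L_\ell(\bm\zeta_{\ell,i-r}|\theta^\star)}{L_\ell(\bm\zeta_{\ell,i-r}|\theta)}.
\end{equation*}
The mean of each logarithm is a KL-divergence, so $\E\bm\xi_r\ge0$. By Assumptions \ref{as:net} and \ref{as:id}, $\E\bm\xi_r\ge c\delta(1-\delta)^r$ for $r\ge r_0$, where $r_0$ depends only on $A_\star$. Hence, for large $i$, we have $\E\bm x\ge c$, and $\bm x\le0$ forces $\sum_r(\bm\xi_r-\E\bm\xi_r)\le-c$. For independent variables with $|\bm\xi_r|\le b_r$, Hoeffding's inequality \cite{hoeffding} bounds the probability of this event by $\exp(-c^2/(2\sum_rb_r^2))$. Here $b_r=b\delta(1-\delta)^r$, so $\sum_rb_r^2\le b^2\delta$. A union bound over $k$ and $\theta$ gives (b).

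(c) Since $|\bm x|\le2\|\bLam_i\|$, the bound $\E\bm x\ge c$ gives $\kappa\ge c$. Also $\R_{\bL}\ne0$, since otherwise all likelihood ratios would be constant, hence equal to one, contrary to Assumption~\ref{as:id}. Thus $\gamma\ge c\delta^2$. Next, take a complex unit vector $w$ with $A_\star w=\beta w$ and $|\beta|<1$. By \eqref{eq:lin}, $\|w^\T\bLam_{i+1}\|\le|\beta|\,\|w^\T\bLam_i\|+C\delta$. Therefore $\nu\le\lim_i\E\|w^\T\bLam_i\|^2\le C\delta^2$.
\end{proof}

\subsection{Steady-State Performance}
The last hypothesis of \cite{ogl} is the following.
\begin{Asm}[\bf Separation principle]\label{as:sep}
In the limit $i\to\infty$, the distribution of $\|\tA_i\|^2$ settles, and $\tA_i$ is independent of $\bLam_i$.
\end{Asm}
As is usual in adaptive filtering, we read this as a factorization of moments. With $\bS_i\triangleq\tA_i\tA_i^\T$, we use only that
\begin{equation}
d_i\triangleq\big\|\E[(\bH_i-R)\otimes\bS_i]\big\|\longrightarrow0.\label{eq:d}
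\end{equation}
Theorem~\ref{thm:free} below does not depend on this or any other reading of the assumption.

We now state \cite[Thm.~1]{ogl}. Its bound presupposes $\nu>0$, and condition \eqref{eq:range} quantifies its regime of small $\mu$ and $\delta\to0$. The notation $O(\alpha^i)$ refers to $i\to\infty$ with $\delta$ and $\mu$ fixed.

\begin{Thm}[\bf Steady-state performance]\label{thm:main}
Let Assumptions \ref{as:init}--\ref{as:sep} hold, with $\nu>0$. There are constants $c_0,K>0$, independent of $\delta$ and $\mu$, such that if
\begin{equation}
\mu\le c_0,\qquad\delta\le c_0/\log(1/\mu),\label{eq:range}
\end{equation}
then, with $\alpha=1-2\mu\nu+K\nu\mu^2$,
\begin{equation}
\limsup_{i\to\infty}\E\|\tA_i\|^2\le\frac{\mu^2\gamma}{1-\alpha}\le\frac{\gamma}{\nu}\,\mu.\label{eq:main}
\end{equation}
When the independence holds from some iteration on, the MSD is at most $\mu^2\gamma/(1-\alpha)+O(\alpha^i)$. If $\theta^\star$ is known, \eqref{eq:range} can be relaxed to $\mu,\delta\le c_0$.
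\end{Thm}
\begin{proof}
Let $\bW_{i+1}=\delta(\bL_{i+1}-\bar{\mathcal L}(\htheta_{i+1}))$. By \eqref{eq:lin} and \eqref{eq:ogl},
\begin{equation}
\tA_{i+1}=\tA_i-\mu\bX_i\bZ_i,\qquad\bZ_i\triangleq\bX_i^\T\tA_i+\bW_{i+1}^\T.\label{eq:err}
\end{equation}
Put $\sigma^2=\delta^2\operatorname{Tr}\R_{\bL}$ and $\bq_i=\E_i\mathbb I[\htheta_{i+1}\ne\theta^\star]$. The matrix $\bW_{i+1}$ is bounded, and it equals $\delta(\bL_{i+1}-\bar{\mathcal L})$ unless the vote is wrong. Hence
\begin{equation*}
\|\E_i\bW_{i+1}\|\le C\bq_i,\quad
\E_i\|\bZ_i\|^2\le\sigma^2+C\|\tA_i\|^2+C\bq_i.
\end{equation*}

Fix an orthonormal eigenbasis of $R$, and let $g_i$ be the largest value of $\E\,v^\T\bS_iv$ over its vectors $v$. Then $\E\|\tA_i\|^2\le ng_i$. Take a basis vector $v$ with eigenvalue $\lambda\in[\nu,\kappa]$, multiply \eqref{eq:err} by $v^\T$, and square. The cross term with $\bW_{i+1}$ has conditional mean at most
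\begin{equation*}
C\mu\bq_i\|v^\T\bX_i\|\|\tA_i\|\le\mu^2\|v^\T\bX_i\|^2\|\tA_i\|^2+C\bq_i.
\end{equation*}
Since $\|v^\T\bX_i\|^2=v^\T\bH_iv\le C$, we obtain
\begin{align*}
\E_i\,v^\T\bS_{i+1}v\le{}&v^\T\bS_iv-2\mu\,v^\T\bH_i\bS_iv\\
&+\mu^2(v^\T\bH_iv)(\sigma^2+C\operatorname{Tr}\bS_i)+C\bq_i.
\end{align*}
Take expectations and replace $\bH_i$ by $R$. By the definition of $d_i$ and Lemma~\ref{lem}(a), the cost of this replacement and the last term add up to at most $\epsilon_i=C(\E\bq_i+\mu d_i+(1-\delta)^i)$. Now $v^\T R=\lambda v^\T$. For a suitable constant $K$, and $c_0$ so small that $2\mu\kappa\le1$ and $K\mu\le1$, it follows that
\begin{align}
\E\,v^\T\bS_{i+1}v&\le(1-2\mu\lambda)g_i+\mu^2\lambda(\sigma^2+Kg_i)+\epsilon_i\nonumber\\
&=s+\big(1-\mu\lambda(2-K\mu)\big)(g_i-s)+\epsilon_i,\label{eq:key}
\end{align}
where the level $s=\mu\sigma^2/(2-K\mu)$ \emph{does not depend on $\lambda$}. The factor of $g_i-s$ lies in $[0,\alpha]$. So the excess $u_i=n\max\{g_i-s,0\}$ satisfies
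\begin{equation}
\E\|\tA_i\|^2\le ns+u_i,\qquad u_{i+1}\le\alpha u_i+n\epsilon_i.\label{eq:rec}
\end{equation}

It remains to compare constants. For small $c_0$, Lemma~\ref{lem}(c) gives $n\nu\sigma^2\le C\delta^4\le\gamma/2$. For $i\ge i_0$, Lemma~\ref{lem}(b) and \eqref{eq:range} give $\E\bq_i\le C\delta^2e^{-c/(2\delta)}\le C\gamma\mu^{c/(2c_0)}$, while $\bq_i=0$ if $\theta^\star$ is known. Thus, for small $c_0$ and $i\ge i_0$,
\begin{align}
ns&=\frac{\mu^2n\nu\sigma^2}{1-\alpha}\le\frac{\mu^2\gamma}{2(1-\alpha)},\label{eq:level}\\
u_{i+1}&\le\alpha u_i+\mu^3\gamma+C\mu d_i+C(1-\delta)^i.\label{eq:excess}
\end{align}
By \eqref{eq:d}, $\limsup_iu_i\le\mu^3\gamma/(1-\alpha)$. Since $\mu\le1/2$ and $1-\alpha\ge\mu\nu$, this proves \eqref{eq:main}.\footnote{A single agent has no graph to learn, but the bound extends to $n=1$. There $n\nu\sigma^2=\gamma$, so the same lines give $(1+\mu)\mu^2\gamma/(1-\alpha)$, and the factor $1+\mu$ can be absorbed into the $O(\mu^2)$ term of $\alpha$.}

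For the rate, $0\preceq\mu\bH_i\preceq I$ and \eqref{eq:err} give $\|\tA_i\|\le Ci$. Once independence holds, $d_i\le Ci^2(1-\delta)^i$ by Lemma~\ref{lem}(a). Since $\alpha\ge1-2\mu\nu\ge1-\delta/2$, iterating \eqref{eq:excess} yields $u_i\le\mu^3\gamma/(1-\alpha)+O(\alpha^i)$.
\end{proof}

Keeping the directions apart in \eqref{eq:key} is what delivers the constant $\gamma$. For instance, let $|\Theta|=2$, let $\theta^\star$ be known, and let $\R_{\bL}$ be a multiple of the identity. A recursion for the whole Frobenius norm is then driven by $\E\|\bX_i\bW_{i+1}^\T\|^2\to\gamma\operatorname{Tr}(R)/\kappa$, which is larger than $\gamma$.

\subsection{Removing the Separation Principle}
Assumption~\ref{as:sep} concerns the output of the algorithm, so it is hard to verify. It played no part in deriving \eqref{eq:rec}--\eqref{eq:excess}. For smaller step-sizes we can bound $d_i$ directly, and obtain both the level and the exponential rate without it.

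\begin{Thm}[\bf Performance without separation]\label{thm:free}
Let Assumptions \ref{as:init}--\ref{as:bd} hold, with $\nu>0$, and let $\mu,\delta$ be as in Theorem~\ref{thm:main}. There are constants $c_1,K_1>0$, independent of $\delta$ and $\mu$, such that if $\mu\le c_1\delta^4\nu$, then
\begin{equation*}
\E\|\tA_i\|^2\le\frac{\mu^2\gamma}{1-\alpha_1}+O(\alpha_1^i),
\end{equation*}
where $\alpha_1=1-2\mu\nu+K_1\delta^{-4}\mu^2\le1-\mu\nu$.
\end{Thm}
\begin{proof}
Put $\eta=c_2\delta^3$ and $\bV_t=\eta+\|\tA_t\|^2/\eta$, so that $\bV_t\ge2\|\tA_t\|$. We will choose $c_2\le1$ first and $c_1$ afterwards. The constants $C$ below depend on neither.

By \eqref{eq:err}, $\|\tA_t-\tA_{t-1}\|\le C\mu(1+\|\tA_{t-1}\|)$. As $\mu$ is small, the triangle inequality lets us replace $\tA_{t-1}$ by $\tA_t$ on the right. For small $c_1$ we have $\mu\le\eta\le1$, and so
\begin{align*}
\|\bS_t-\bS_{t-1}\|&\le C\mu(\mu+\|\tA_t\|+\|\tA_t\|^2)\le C\mu\bV_t,\\
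\bV_{t-1}&\le(1+C\mu/\eta)\bV_t\le(1+\delta/2)\bV_t.
\end{align*}
Insert $\bS_i=\bS_1+\sum_{t=2}^i(\bS_t-\bS_{t-1})$ into the definition of $d_i$. The $t$-th term is known at time $t$, so $\bH_i$ can be replaced there by $\E_t\bH_i$. Lemma~\ref{lem}(a) gives
\begin{align*}
d_i&\le C(1-\delta)^i+C\mu\sum_{t=2}^i\big((1-\delta)(1+\delta/2)\big)^{i-t}\,\E\bV_i\\
&\le C(1-\delta)^i+\frac{C\mu}{\delta}\Big(\eta+\frac{ns+u_i}{\eta}\Big).
\end{align*}
Since $ns\le C\mu\delta^2\le Cc_1\delta^6$, inequality \eqref{eq:excess} becomes
\begin{align*}
u_{i+1}\le{}&\Big(\alpha+\frac{C\mu^2}{c_2\delta^4}\Big)u_i+C(1-\delta)^i\\
&+\mu^3\gamma+C\mu^2\delta^2\Big(c_2+\frac{c_1}{c_2}\Big).
\end{align*}
Because $\gamma\ge c\delta^2$, the second line is at most $\mu^2\gamma/2$ for small $c_2$ and then small $c_1$. Choose $K_1$, depending on $c_2$, so that the factor of $u_i$ is at most $\alpha_1$. Reduce $c_1$ until $K_1c_1\le1$, which gives $\alpha_1\le1-\mu\nu$. As $\alpha_1\ge\alpha\ge1-\delta/2$, iteration yields
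\begin{equation*}
u_i\le\frac{\mu^2\gamma}{2(1-\alpha_1)}+O(\alpha_1^i).
\end{equation*}
Adding \eqref{eq:level} completes the proof.
\end{proof}

With the majority vote, the admissible step-sizes are $e^{-c_0/\delta}\le\mu\le c_1\delta^4\nu$. This range is nonempty for all small $\delta$. Indeed, $\R_{\bLam}=\Sigma+MM^\T$, where $M$ and $\Sigma$ are the unique solutions of $M=BM+\delta\bar{\mathcal L}$ and $\Sigma=B\Sigma B^\T+\delta^2\R_{\bL}$. So $\det R$ is a rational function of $\delta$. If $\nu>0$ for one value of $\delta$, this function is not identically zero, and $\nu\ge\det R/\kappa^{n-1}$ exceeds a fixed power of $\delta$ near zero.

\section{Examples}
\label{sec:examples}
The two examples below satisfy Assumptions \ref{as:init}--\ref{as:bd}. They show why the statement needs $\nu>0$ and a link between $\delta$ and $\mu$. Neither computation uses Assumption~\ref{as:sep}.

\subsection{Indistinguishable Agents}
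Take three agents with uniform initial beliefs and all weights equal to $1/3$. Suppose that only agent~1 has a likelihood that depends on $\theta$. Rows 2 and 3 of $\bLam_i$ coincide, so $v=(0,1,-1)^\T$ satisfies $v^\T\bX_i=0$, and $\nu=0$. By \eqref{eq:err}, $v^\T\tA_i$ never changes, and no $O(\mu)$ bound can hold for a general initial estimate. The extended version \cite{journal} excludes such cases by an added positive-definiteness assumption.

\subsection{Majority Vote at Fixed $\delta$}
Take two agents with uniform initial beliefs and all weights equal to $1/2$. Let $\Theta=\{\theta_0,\theta_1\}$ and $\theta^\star=\theta_0$, and resolve ties in favor of $\theta_0$. Agent~1 sees a bit that equals the index of the true hypothesis with probability $2/3$, and agent~2 sees nothing informative. The sum $\bm y_i$ of the two entries of $\bLam_i$ obeys $\bm y_{i+1}=(1-\delta)\bm y_i\pm\delta\log2$. The second entry of $\bLam_{i+1}$ is $(1-\delta)\bm y_i/2$, and the first differs from it by the independent term $\pm\delta\log2$. Hence $\nu>0$.

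A wrong vote at time $i+1$ requires $\bm y_i<0$. A run of misleading bits, of a length depending only on $\delta$, forces both a wrong vote and $\bm y_i\le-\frac12\log2$. Therefore the entries in the first column of $\E\bX_i\bW_{i+1}^\T$ sum to
\begin{equation*}
\tfrac23\delta(1-\delta)(\log2)\,\E\big[\bm y_i\,\mathbb I[\htheta_{i+1}\ne\theta^\star]\big]\le-a
\end{equation*}
for all large $i$, where $a>0$ depends only on $\delta$. If the MSD is bounded, then \eqref{eq:err} shows that the time average of $\E\bH_i\tA_i+\E\bX_i\bW_{i+1}^\T$ tends to zero. Since $\|\bH_i\|\le C$, it follows that $\limsup_i\E\|\tA_i\|^2\ge ca^2$ for every $\mu>0$. So the MSD with the vote is not $O(\mu)$ at fixed $\delta$, and $\delta$ must tend to zero with $\mu$, as it does in \eqref{eq:range}.

\section{Conclusions}
The steady-state bound for OGL follows from inequality \eqref{eq:key}, in which all directions share the level $s$ and only their speeds depend on the spectrum of $R$. A small $\delta$ serves two purposes: it makes wrong votes rare, and it places the level $ns$ below the stated bound. The same recursion gives the bound and its exponential rate without the separation principle. We leave open whether that can be done over the whole range \eqref{eq:range}.

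\end{document}
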